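\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\makeatletter
\def\paragraph{\@startsection{paragraph}{4}\z@\z@{-\fontdimen2\font}{\normalfont\bfseries}}
\makeatother

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\W}{\mathsf W}
\newcommand{\D}{\mathsf D}
\newcommand{\KL}{\mathsf D_{\mathsf{KL}}}
\newcommand{\MI}{\mathsf I}
\newcommand{\bu}{\mathsf b}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\law}{law}

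\title[Mutual Almost Stochastic Dominance]{Mutual Almost Stochastic Dominance: Sharp Thresholds for the Optimal Transport Violation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One distribution is said to almost dominate another when their optimal transport violation ratio is below a small tolerance. On the real line, the two ratios of a pair add up to one for convex costs, so almost dominance cannot hold in both directions. We show that it can in every dimension $d\geq 2$, and we determine the tolerance at which this begins. For general distributions, we give a formula for this threshold in terms of the cost. It is zero for the squared hinge and for every differentiable monotone cost compatible with the stochastic order. For Gaussian distributions with condition number at most $\kappa$ and the squared hinge cost, the threshold is positive and its reciprocal is $4\log(d\wedge\kappa)+O(\log\log(d\wedge\kappa))$, uniformly in the entropic regularization. The Gaussian assumption cannot be weakened to strong log-concavity, even in the plane.
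\end{abstract}

\maketitle

\section{Introduction}

A rule for comparing random outcomes, such as the scores of two models on a benchmark, should not find each of them better than the other. First order stochastic dominance (FSD) meets this requirement in every dimension, since two laws that dominate each other are equal (see \citealp{fritz2020} for this fact on general ordered spaces). Exact dominance is rare, however. For instance, Gaussian laws with different covariances are never comparable \citep{muller2001}. In applications, FSD is therefore often replaced by some form of \emph{almost} dominance, an idea that goes back to \citet{leshno2002}.

For univariate laws, \citet{delbarrio2018} measure the failure of FSD by the share of the quadratic optimal transport (OT) cost that is spent on moving mass in the wrong direction. \citet{rioux2024} carry this \emph{violation ratio} over to $\R^d$. They add an entropic penalty, prove a central limit theorem for smooth costs, and use the resulting tests to compare language models on several metrics at once. The order-theoretic properties of such ratios were taken up recently by \citet{muller2026}, who show that bounding the quadratic ratio by a fixed tolerance gives a relation that need not be transitive, already for $d=1$. They and, independently, \citet{light2026} obtain partial orders from costs that satisfy the triangle inequality, such as the linear hinge, and so recover the multivariate orders of \citet{muller2025}.

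We ask a question more basic than transitivity: \emph{can two different distributions each almost dominate the other?} For $d=1$ and a convex cost they cannot, because a single coupling is optimal in all the transport problems involved. In the ratio of \citet{rioux2024}, the two numerators and the denominator are optimized by three different couplings, and we know of no result that relates them for nonlinear compatible costs. The question amounts to asking for a quantitative form of the antisymmetry of multivariate FSD.

\Cref{sec:setup} defines the threshold at which mutual almost dominance appears. In \cref{sec:general} we compute it for all monotone compatible costs and find that it vanishes for the smooth ones. The examples responsible for this are discrete, which raises the question of whether a model assumption restores antisymmetry. Our main result, in \cref{sec:gaussian}, answers it for Gaussian laws and the squared hinge. The threshold is then asymptotic to $1/(4\log(d\wedge\kappa))$, where $\kappa$ bounds the condition numbers, at every level of entropic regularization. We also show that arbitrarily small smooth perturbations of a Gaussian destroy this guarantee. The proofs are in \cref{app:proofs}.\\

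\paragraph{Notation}
For $x,y\in\R^d$, the relation $x\leq y$ and the vectors $x_+=x\vee0$, $x_-=(-x)_+$ and $|x|=x_++x_-$ are understood coordinatewise. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$, and $\|V\|_p=(\E\|V\|^p)^{1/p}$ for a random vector $V$. The set of laws on $\R^d$ with a finite first moment is $\mathcal P_1(\R^d)$. We write $\W_2$ for the quadratic Wasserstein distance, $\KL$ for the Kullback--Leibler divergence and $\MI(X;Y)$ for mutual information. The letter $C$ stands for an absolute constant that may change between occurrences.

\section{Violation ratios and antisymmetry}\label{sec:setup}

\subsection{The Multivariate Violation Ratio}

A law $\mu$ dominates $\nu$ in FSD if there is a coupling $(X,Y)$ of $(\mu,\nu)$ with $X\geq Y$ almost surely. For $h:\R\to\R_+$ and $\lambda\geq0$, let
\[
\OT_{h,\lambda}(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\Big\{\E\sum_{i=1}^dh(Y_i-X_i)+\lambda\MI(X;Y)\Big\}.
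\]
This is the entropic OT cost, since $\MI(X;Y)=\KL(\law(X,Y)\|\mu\otimes\nu)$.

\begin{definition}[Admissible Costs]
A function $h:\R\to\R_+$ is admissible if it is continuous, nondecreasing, and satisfies $h^{-1}(\{0\})=(-\infty,0]$.
\end{definition}

The last condition makes the cost compatible with FSD: $\OT_{h,0}(\mu,\nu)=0$ exactly when $\mu$ dominates $\nu$. With $\bar h(z)=h(z)+h(-z)$, the violation ratio of \citet{rioux2024} is
\[
\eps_{h,\lambda}(\mu,\nu)=\frac{\OT_{h,\lambda}(\mu,\nu)}{\OT_{\bar h,\lambda}(\mu,\nu)}\in[0,1],
\]
and $\mu$ \emph{almost dominates} $\nu$ at tolerance $\eps_0$ if $\eps_{h,\lambda}(\mu,\nu)\leq\eps_0$. We only consider pairs $\mu\neq\nu$ for which the denominator is finite. For admissible $h$ it is then also positive. The main example is the squared hinge $h(z)=z_+^2$, for which $\OT_{\bar h,0}=\W_2^2$.

\subsection{Mutual Almost Dominance}

If $d=1$ and $h$ is convex, the quantile coupling is optimal for $h(z)$, $h(-z)$ and $\bar h(z)$ at once. Hence
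\begin{equation}\label{eq:one}
\eps_{h,0}(\mu,\nu)+\eps_{h,0}(\nu,\mu)=1,
\end{equation}
and a tolerance below $1/2$ is met in at most one direction. The following quantity records how much of this property survives in general.

\begin{definition}[Antisymmetry Threshold]
For a class $\mathcal M\subset\mathcal P_1(\R^d)$, set
\[
\eps^\star_{h,\lambda}(\mathcal M)=\inf\big\{\eps_{h,\lambda}(\mu,\nu)\vee\eps_{h,\lambda}(\nu,\mu):\ \mu,\nu\in\mathcal M,\ \mu\neq\nu\big\}.
\]
\end{definition}

Almost dominance is antisymmetric on $\mathcal M$ at every tolerance below this threshold and at no tolerance above it.

\begin{example}[Two Diagonals]\label{ex:diag}
Let $h(z)=z_+^2$ and let $n$ be odd. For $0\leq j<2n$, let $z_j\in\{0,\dots,2n-1\}^2$ be the point $(j,j+n)$ reduced modulo $2n$. Let $\mu$ and $\nu$ be uniform on the points with even and odd index, respectively. The cyclic shift $z_j\mapsto z_{j+1}$ exchanges $\mu$ and $\nu$ and raises no coordinate by more than $1$, so both numerators are at most $2$. On the other hand, the points lie on the two lines $x_2-x_1=\pm n$, and the masses that $\mu$ and $\nu$ give to either line differ by $1/n$. Thus $\W_2^2(\mu,\nu)\geq 2n$, and both unregularized ratios are at most $1/n$. In particular, two laws with $21$ atoms each can almost dominate one another at tolerance $0.05$.
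\end{example}

\section{The Threshold for General Distributions}\label{sec:general}

The threshold over all laws depends on $h$ only through its extreme slopes from the origin,
\[
a_h=\inf_{z>0}\frac{h(z)}z,\qquad b_h=\sup_{z>0}\frac{h(z)}z,\qquad \theta_h=\frac{a_h}{a_h+b_h}\in[0,1/2],
\]
where $\theta_h=0$ if $b_h=\infty$.

\begin{theorem}[Exact threshold]\label{thm:general}
Let $h$ be admissible and $d\geq2$. Then,
\begin{enumerate}[leftmargin=*]
\item for any $\lambda\geq0$ and distinct $\mu,\nu\in\mathcal P_1(\R^d)$, if $\eps_{h,\lambda}(\mu,\nu)<\theta_h$ then $\sum_{i}\E_\mu X_i>\sum_i\E_\nu Y_i$;
\item for any $\eps_0>\theta_h$, there are distinct finitely supported $\mu,\nu$ and $\lambda_0>0$ such that $\eps_{h,\lambda}(\mu,\nu)<\eps_0$ and $\eps_{h,\lambda}(\nu,\mu)<\eps_0$ for all $\lambda\in[0,\lambda_0]$.
\end{enumerate}
Consequently, $\eps^\star_{h,0}(\mathcal P_1(\R^d))=\lim_{\lambda\downarrow0}\eps^\star_{h,\lambda}(\mathcal P_1(\R^d))=\theta_h$.
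\end{theorem}

There are thus only two regimes. Below $\theta_h$, almost dominance always agrees with the ranking by mean total score, and so it has no cycles of any length. Above $\theta_h$, it has cycles of length two once $\lambda$ is small. The first part extends to nonlinear costs the identity $z_+-z_-=z$ on which the results of \citet{muller2026} and \citet{light2026} for the linear hinge rest. The second part refines \cref{ex:diag}. It alternates the atoms of $\mu$ and $\nu$ along a loop that ascends in the steps that are cheapest per unit length and descends in the most expensive ones. See \cref{proof:general}.

\begin{remark}[On \cref{thm:general}]
\textup{1)} The univariate value $\theta_h=1/2$ is attained only by multiples of $z_+$. For $h(z)=z_+^p$ with $p\neq1$, the threshold is zero.

\textup{2)} An admissible $h$ that is differentiable at the origin has $h'(0)=0$, so $\theta_h=0$. This applies to every admissible cost that satisfies the smoothness condition $\mathrm{(SC_d)}$ of \citet{rioux2024}, including their example $h(z)=e^{-1/z}\mathbbm 1_{\{z>0\}}$. For such a cost, any tolerance and all small $\lambda$, there is a pair for which a consistent test of almost dominance certifies both directions with probability tending to one.

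\textup{3)} The logistic cost $h(z)=\log(1+e^{\beta z})$ is not admissible. It satisfies $h(z)-h(-z)=\beta z$, so that $\OT_{h,\lambda}(\mu,\nu)-\OT_{h,\lambda}(\nu,\mu)=\beta\sum_i(\E_\nu Y_i-\E_\mu X_i)$. For this cost, the mean total scores alone decide which of the two ratios of a pair is smaller.
\end{remark}

\section{The Threshold for Gaussian Distributions}\label{sec:gaussian}

Throughout this section $h(z)=z_+^2$. By \cref{ex:diag} and a change of scale (\cref{lem:scaling}), the threshold over all laws is zero for every $\lambda\geq0$ when $d\geq2$. We now restrict the laws. For $\kappa\in[1,\infty]$, let $\mathcal G_{d,\kappa}$ be the set of nondegenerate Gaussian laws on $\R^d$, with arbitrary mean, whose covariance has largest eigenvalue at most $\kappa$ times its smallest.

\subsection{Sharp Dependence on Dimension and Conditioning}

\begin{theorem}[Gaussian threshold]\label{thm:gaussian}
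There are absolute constants $C$ and $r_0$ such that the following holds for all $r\geq r_0$, $d\geq1$, $\kappa\in[1,\infty]$ and $\lambda\geq0$.
\begin{enumerate}[leftmargin=*]
\item If $d\wedge\kappa\leq r$, then all distinct $\mu,\nu\in\mathcal G_{d,\kappa}$ satisfy
\[
\sqrt{\eps_{h,\lambda}(\mu,\nu)}+\sqrt{\eps_{h,\lambda}(\nu,\mu)}\geq\frac1{\sqrt{\log r+4\log\log r+C}}.
\]
\item If $d\wedge\kappa\geq r$, then there are distinct $\mu,\nu\in\mathcal G_{d,\kappa}$ with the same coordinate marginals such that
\[
\eps_{h,\lambda}(\mu,\nu)\vee\eps_{h,\lambda}(\nu,\mu)\leq\frac1{4\log r-C\log\log r}.
\]
\end{enumerate}
Consequently, as $d\wedge\kappa\to\infty$ and uniformly in $\lambda\geq0$,
\[
\frac1{\eps^\star_{h,\lambda}(\mathcal G_{d,\kappa})}=4\log(d\wedge\kappa)+O\big(\log\log(d\wedge\kappa)\big).
\]
\end{theorem}

For part 1 with $\lambda=0$, we test couplings against a quadratic function whose expectations under the two centered laws differ by exactly their squared Wasserstein distance. Its gradient is truncated at about $\sqrt{2\log r}$ standard deviations and then shifted to have a constant sign, so that it can be paired with a one-sided cost. When $d\leq r$, the truncation error is controlled by a Lipschitz extension in the manner of \citet{mcshane1934}. When $\kappa\leq r$, it is controlled by the fact that Talagrand's inequality holds along optimal plans for general convex costs \citep{cordero2004}. The passage to $\lambda>0$ uses a dimension-free rate--distortion inequality, which we obtain by summing Shannon's lower bound over all principal minors of the covariance. The details are in \cref{proof:lower,proof:entropic}.

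In part 2, the two laws differ only in the sign of the correlation between two blocks of coordinates. The difference is confined to a low-dimensional subspace, and both laws have large variance on its complement. To change the sign of one block within the subspace, we subtract a sparse nonnegative vector, which costs nothing. The large variance absorbs the side effects of this move apart from their mean, and the mean is small. The geometric input is a variant of the fact that a polytope spanned by many random directions contains a large ball \citep{gluskin1989}. The details are in \cref{proof:upper}.

\begin{remark}[On \cref{thm:gaussian}]
\textup{1)} Part 1 gives a positive threshold in each dimension with no assumption on the covariances, and a positive threshold for each condition number with no assumption on the dimension. Part 2 shows that no positive tolerance is safe for all Gaussians.

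\textup{2)} In part 2, each metric has the same distribution under both laws, so almost dominance is produced by the dependence between metrics alone. We have not optimized $C$ or $r_0$, and this part is informative only for very large $r$.
\end{remark}

\subsection{Perturbations of a Gaussian}

One might expect part 1 of \cref{thm:gaussian} to extend to strongly log-concave laws with well-conditioned potentials. It does not. Let $\gamma=N(0,\Id)$.

\begin{theorem}[Instability]\label{thm:perturb}
Let $d\geq2$ and $\eps_0>0$. There is a nonzero, smooth, compactly supported $\psi$ with $\int\psi\,d\gamma=0$ such that, for all sufficiently small $t>0$, the law $\nu_t=(1+t\psi)\gamma$ satisfies
\[
\eps_{h,0}(\gamma,\nu_t)\vee\eps_{h,0}(\nu_t,\gamma)<\eps_0.
\]
\end{theorem}

As $t\downarrow0$, the Hessian of the negative log-density of $\nu_t$ tends to $\Id$ uniformly. By \cref{lem:scaling}, for every $\lambda\geq0$ and $\kappa>1$ the threshold is therefore zero over the densities $e^{-V}$ with $s\,\Id\preceq\nabla^2V\preceq\kappa s\,\Id$ for some $s>0$. The proof, in \cref{proof:perturb}, uses that points have zero capacity when $d\geq2$. Gathering mass near a point is then expensive for $\W_2$, whereas a one-sided cost can bring the mass there along free directions.

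\section{Conclusion}

In two or more dimensions, a small violation ratio does not by itself say which of two distributions is better. Without assumptions on the laws, a positive tolerance that is safe for all small $\lambda$ exists exactly when the cost is comparable to the linear hinge. For Gaussian laws and the squared hinge, the safe tolerance is asymptotic to $1/(4\log(d\wedge\kappa))$. A test of almost dominance with a nonlinear cost should therefore be run in both directions. We have not determined the threshold at a fixed $\lambda>0$ for costs that are not homogeneous. For these, \cref{thm:general} gives a lower bound and the limit as $\lambda\downarrow0$.

\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{Proofs of main results}\label{app:proofs}

The standard facts (F1)--(F5) used below are stated in \cref{app:facts}.

\subsection{Proof of \texorpdfstring{\cref{thm:general}}{Theorem 1}}\label{proof:general}

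For part 1 we may assume $\theta_h>0$. Since $(1-\theta_h)a_h=\theta_hb_h$, treating $z\geq0$ and $z<0$ separately gives
\[
h(z)\geq\theta_h\bar h(z)+\theta_hb_hz\qquad\text{for all }z\in\R.
\]
Apply this to each $Y_i-X_i$, use $\lambda\MI(X;Y)\geq\theta_h\lambda\MI(X;Y)$, and minimize over couplings. We obtain
\[
\OT_{h,\lambda}(\mu,\nu)\geq\theta_h\OT_{\bar h,\lambda}(\mu,\nu)+\theta_hb_h\sum_{i=1}^d(\E_\nu Y_i-\E_\mu X_i),
\]
and part 1 follows.

For part 2, we work in the first two coordinates and set the others to zero. Choose $s,t>0$ with
\begin{equation}\label{eq:st}
\frac{h(s)/s}{h(s)/s+h(t)/t}<\eps_0.
\end{equation}
For an integer $N$, put $M=\lfloor Ns/t\rfloor$, $R=s\vee t$ and $n=N+M+1$. Define $2n$ points in two rows by
\[
z_j=(js,0)\quad(0\leq j\leq2N),\qquad z_{2N+1+j}=(2Ns-jt,R)\quad(0\leq j\leq2M).
\]
Let $\mu$ and $\nu$ be uniform on the points with even and odd index, respectively. The cyclic shift $z_j\mapsto z_{j+1}$ maps $\mu$ to $\nu$ and $\nu$ to $\mu$. Each of these two transports makes $N$ steps of cost $h(s)$ along the first row. The step from $z_{2N}$ costs $h(R)$. No other step raises a coordinate, including the one that returns to $z_0$. Both couplings have mutual information $\log n$, so
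\[
\OT_{h,\lambda}(\mu,\nu)\vee\OT_{h,\lambda}(\nu,\mu)\leq\frac{Nh(s)+h(R)}n+\lambda\log n.
\]
Let $f=h(s)$ on the first row and $f=h(t)$ on the second. Since $h$ is nondecreasing, the $\bar h$-cost between any two distinct points $z,z'$ of the configuration is at least $(f(z)+f(z'))/2$. The supports of $\mu$ and $\nu$ are disjoint, and hence
\[
\OT_{\bar h,\lambda}(\mu,\nu)\geq\frac12\int f\,d(\mu+\nu)\geq\frac{Nh(s)+Mh(t)}n.
\]
For $\lambda=0$, the quotient of these bounds tends to the left side of \eqref{eq:st} as $N\to\infty$. It remains to choose $N$ large and then $\lambda_0$ small. \qed

\medskip
From here on $h(z)=z_+^2$. The next lemma transfers examples from $\lambda=0$ to every $\lambda$.

\begin{lemma}\label{lem:scaling}
Let $\mu\neq\nu$ have finite second moments, and let $\mu^R,\nu^R$ be their images under $x\mapsto Rx$. For every $\lambda\geq0$, $\eps_{h,\lambda}(\mu^R,\nu^R)\to\eps_{h,0}(\mu,\nu)$ as $R\to\infty$.
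\end{lemma}

\begin{proof}
By homogeneity, $\eps_{h,\lambda}(\mu^R,\nu^R)=\eps_{h,\lambda/R^2}(\mu,\nu)$. It is thus enough to show that both costs converge to their unregularized values as $\lambda\downarrow0$. Take any coupling $(X,Y)$ and $\delta>0$, and choose a finite-valued function $J$ of $X$ with $\|X-\E[X|J]\|_2\leq\delta$. Draw $X'$ from the law of $X$ given $J$, conditionally independently of $(X,Y)$. Then $X'\sim\mu$, $\|X'-X\|_2\leq2\delta$ and $\MI(X';Y)\leq\MI(J;Y)<\infty$. Replacing $X$ by $X'$ changes $\|(Y-X)_+\|_2$ and $\|Y-X\|_2$ by at most $2\delta$, which proves the claim.
\end{proof}

\subsection{Proof of part 1 of \texorpdfstring{\cref{thm:gaussian}}{Theorem 2} without regularization}\label{proof:lower}

Let $\mu=N(m_0,\Sigma_0)$ and $\nu=N(m_1,\Sigma_1)$ belong to $\mathcal G_{d,\kappa}$. Let $\bar\mu,\bar\nu$ be their centered versions and $m=m_1-m_0$. In this subsection $(X,Y)$ denotes a coupling of $(\bar\mu,\bar\nu)$, and $\Delta=Y-X$. Set
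\[
\D_\pm=\inf_{(X,Y)}\|(\Delta+m)_\pm\|_2,
\]
so that $\D_+^2=\OT_{h,0}(\mu,\nu)$ and $\D_-^2=\OT_{h,0}(\nu,\mu)$. By Jensen's inequality, $\|m_\pm\|\leq\D_\pm$. With $\ell=\log r$, our goal is to prove
\begin{equation}\label{eq:goal}
\W_2^2(\mu,\nu)\leq(\ell+4\log\ell+C)(\D_++\D_-)^2\qquad\text{whenever }d\wedge\kappa\leq r.
\end{equation}

By (F1), $\W_2^2(\mu,\nu)=\|m\|^2+\bu^2$, where $\bu=\|TX-X\|_2$ and $T$ is the positive definite matrix with $T\Sigma_0T=\Sigma_1$. Define
\[
B=(T-\Id)(T+\Id)^{-1},\qquad f(x)=\langle x,Bx\rangle,\qquad P=B(X+Y).
\]
The matrix $B$ is symmetric, so $f(y)-f(x)=\langle y-x,B(x+y)\rangle$. In particular $f(Tx)-f(x)=\|Tx-x\|^2$. Since $Y$ and $TX$ have the same law, every coupling satisfies
\begin{equation}\label{eq:identity}
\E\langle\Delta,P\rangle=\E[f(TX)-f(X)]=\bu^2.
\end{equation}
Let $u_i$ and $v_i$ be the standard deviations of $(BX)_i$ and $(BY)_i$. As $B$ commutes with $T$ and $T\succ0$,
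\[
\|u\|^2+\|v\|^2=\tr\big(B^2(\Id+T^2)\Sigma_0\big)\leq\tr\big(B^2(\Id+T)^2\Sigma_0\big)=\bu^2.
\]
Put $K=\sqrt{2\ell+8\log\ell}$ and $w=K(u+v)\in\R^d_+$. The vector $w$ does not depend on the coupling, and
\begin{equation}\label{eq:sizes}
\|P\|_2\leq\|u\|+\|v\|\leq\sqrt2\,\bu,\qquad\|w\|\leq\sqrt2K\bu,\qquad e^{-K^2/2}=r^{-1}\ell^{-4}.
\end{equation}

We first show that an optimal plan for any smooth convex cost moves mass by at most $\sqrt{3\kappa}\,\bu$ in $L^2$. Inequality \eqref{eq:talagrand} below is a known consequence of displacement convexity \citep{mccann1997,cordero2004}. We include its proof because our costs are not even functions.

\begin{lemma}\label{lem:short}
Let $H:\R^d\to\R_+$ be smooth with $\delta\,\Id\preceq\nabla^2H\preceq\Lambda\,\Id$ for some $0<\delta\leq\Lambda$. An optimal coupling of $(\bar\mu,\bar\nu)$ for the cost $H(y-x)$ satisfies $\|\Delta\|_2^2\leq3\kappa\bu^2$.
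\end{lemma}

\begin{proof}
Let $s_j$ be the smallest eigenvalue of $\Sigma_j$. After exchanging $X$ with $Y$ and $H(z)$ with $H(-z)$ if necessary, we may assume $s_0\leq s_1$.

By Kantorovich duality (Theorem 5.10 in \citealp{villani2009}), there is a function $\phi(x)=\inf_y\{H(y-x)-\chi(y)\}$ such that, almost surely, $\phi(X)$ is finite and the infimum at $x=X$ is attained at $y=Y$. The function $\phi-\frac\Lambda2\|\cdot\|^2$ is concave and finite almost everywhere, hence finite everywhere. The first order condition gives $Y=S(X)$ with $S(x)=x+(\nabla H)^{-1}(-\nabla\phi(x))$. By Alexandrov's theorem (Theorem 14.25 in \citealp{villani2009}), $S$ is differentiable relative to its domain at almost every $x$, with
\[
\nabla S(x)=A^{-1}\big(A-\nabla^2\phi(x)\big),\qquad A=\nabla^2H(S(x)-x).
\]
The second order condition gives $A-\nabla^2\phi(x)\succeq0$, so the eigenvalues of $\nabla S(x)$ are real and nonnegative. By symmetry, $X$ is also a function of $Y$. Fix a Borel set $\Omega$ of full measure on which these properties hold and $S$ is injective.

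For $t\in(0,1)$, the map $S_t(x)=(1-t)x+tS(x)$ is injective on $\Omega$ too. Indeed, suppose that $S_t(x)=S_t(x')$, and write $z=S(x)-x$ and $z'=S(x')-x'$. Then $S(x')-x=tz+(1-t)z'$ and $S(x)-x'=(1-t)z+tz'$. The definition of $\phi$ gives $H(z)+H(z')\leq H(S(x')-x)+H(S(x)-x')$. Strict convexity forces $z=z'$, and hence $x=x'$.

Let $\rho_0,\rho_1$ be the densities of $\bar\mu,\bar\nu$. The area formula (F3) gives $\rho_0=(\rho_1\circ S)\det\nabla S$ almost everywhere, and $\int_\Omega(\rho_0\circ S_t)\det\nabla S_t\leq1$. The arithmetic--geometric mean inequality, applied to each eigenvalue, gives $\det\nabla S_t\geq(\det\nabla S)^t$. Since $\log\rho_0$ is quadratic, it follows that
\[
1\geq\E\left[\frac{\rho_0(S_t(X))}{\rho_0(X)}\Big(\frac{\rho_0(X)}{\rho_1(Y)}\Big)^t\right]
=\E\left[\Big(\frac{\rho_0(Y)}{\rho_1(Y)}\Big)^t\exp\Big(\frac{t(1-t)}2\langle\Delta,\Sigma_0^{-1}\Delta\rangle\Big)\right].
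\]
Apply Jensen's inequality, divide by $t$ and let $t\downarrow0$ to obtain
\begin{equation}\label{eq:talagrand}
\E\langle\Delta,\Sigma_0^{-1}\Delta\rangle\leq2\KL(\bar\nu\|\bar\mu).
\end{equation}
If $t_1,\dots,t_d$ are the eigenvalues of $T$, then
\[
2\KL(\bar\nu\|\bar\mu)=\tr\big(\Sigma_0^{-1}(T-\Id)\Sigma_0(T-\Id)\big)+2\sum_j(t_j-1-\log t_j).
\]
The trace is at most $\bu^2/s_0$. Moreover, $\bu=\|TX-X\|_2=\|Y-T^{-1}Y\|_2$, so
\[
\sum_j(t_j-1-\log t_j)\leq\sum_j(t_j-1)(1-t_j^{-1})\leq\|T-\Id\|_{\mathrm F}\|\Id-T^{-1}\|_{\mathrm F}\leq\frac{\bu^2}{\sqrt{s_0s_1}}.
\]
The right side of \eqref{eq:talagrand} is therefore at most $3\bu^2/s_0$, and its left side is at least $\|\Delta\|_2^2/(\kappa s_0)$.
\end{proof}

Next, we replace $P$ in \eqref{eq:identity} by a bounded vector.

\begin{lemma}\label{lem:truncation}
Let $(X,Y)$ be a coupling of $(\bar\mu,\bar\nu)$, and assume that $d\leq r$ or that $\|\Delta\|_2^2\leq3r\bu^2$. Then there is a random vector $Q$ with
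\[
|Q|\leq w,\qquad\|Q-P\|_2\leq C\bu/\ell,\qquad\E\langle\Delta,Q\rangle\geq(1-C/\ell)\bu^2.
\]
\end{lemma}

\begin{proof}
Suppose first that $\|\Delta\|_2^2\leq3r\bu^2$, and let $Q_i$ be the projection of $P_i$ onto $[-w_i,w_i]$. Then $|Q-P|\leq(|BX|-Ku)_++(|BY|-Kv)_+$. By (F4) and \eqref{eq:sizes},
\[
\|Q-P\|_2\leq(\|u\|+\|v\|)e^{-K^2/4}\leq\sqrt2\,\bu\,r^{-1/2}\ell^{-2}.
\]
Together with \eqref{eq:identity} and the Cauchy--Schwarz inequality, this gives $\E\langle\Delta,Q\rangle\geq(1-\sqrt6\,\ell^{-2})\bu^2$.

Now suppose that $d\leq r$. Define
\[
G_0=\{x:|Bx|\leq Ku,\ |BTx|\leq Kv\},\qquad G_1=TG_0.
\]
By (F4) and a union bound, $p\coloneqq\bar\mu(G_0^c)=\bar\nu(G_1^c)\leq2\ell^{-4}$. For $x\in G_0$ and $y\in G_1$ we have $|B(x+y)|\leq w$, and therefore $f(y)-f(x)\leq\langle w,|y-x|\rangle$. It follows that
\[
\varphi(z)=\inf_{x\in G_0}\{f(x)+\langle w,|z-x|\rangle\}
\]
satisfies $\varphi\leq f$ on $G_0$ and $\varphi\geq f$ on $G_1$. Both sets contain the origin, so $\varphi$ is finite, and $|\varphi(y)-\varphi(x)|\leq\langle w,|y-x|\rangle$ for all $x,y$. For $j=0,1$, let $\varphi_j$ equal $f$ on $G_j$ and $\varphi$ elsewhere. Then $\varphi_1\leq\varphi\leq\varphi_0$.

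Set $Q=P$ on the event $\{X\in G_0,\,Y\in G_1\}$, and $Q_i=w_i\operatorname{sign}(\Delta_i)$ on its complement. In both cases $|Q|\leq w$ and $\langle\Delta,Q\rangle\geq\varphi_1(Y)-\varphi_0(X)$. Since $X\in G_0$ if and only if $TX\in G_1$,
\begin{align*}
\E\langle\Delta,Q\rangle&\geq\E[\varphi_1(TX)-\varphi_0(X)]\\
&\geq\E\big[\|TX-X\|^2\mathbbm 1_{G_0}(X)\big]-\|w\|\,\E\big[\|TX-X\|\mathbbm 1_{G_0^c}(X)\big]\\
&\geq\big(1-\sqrt{3p}-K\sqrt{2p}\big)\bu^2\geq(1-C/\ell)\bu^2.
\end{align*}
The third inequality uses Cauchy--Schwarz, (F4) and \eqref{eq:sizes}. Finally, $Q\neq P$ with probability at most $2p$, and $\|P\|_4\leq3^{1/4}(\|u\|+\|v\|)$ by (F4). Hence $\|Q-P\|_2\leq\|w\|(2p)^{1/2}+\|P\|_4(2p)^{1/4}\leq C\bu/\ell$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
We claim that the infima defining $\D_\pm$ are unchanged when restricted to couplings covered by \cref{lem:truncation}. This is clear if $d\leq r$. If $\kappa\leq r$, fix a sign, let $H(z)=\|(z+m)_\pm\|^2$, and set
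\[
H_\delta(z)=\E H(z+\sqrt\delta Z)+\delta\|z\|^2,\qquad Z\sim N(0,\Id).
\]
The function $H$ is convex with a $2$-Lipschitz gradient. Thus $H_\delta$ satisfies the assumptions of \cref{lem:short}, and $H(z)\leq H_\delta(z)\leq H(z)+\delta(d+\|z\|^2)$. An optimal coupling for $H_\delta$ therefore has $\|\Delta\|_2^2\leq3r\bu^2$ and $\E H(\Delta)\leq\D_\pm^2+O(\delta)$. Letting $\delta\downarrow0$ proves the claim.

Take such a coupling and the vector $Q$ from \cref{lem:truncation}. Since $\E\Delta=0$,
\[
\E\langle\Delta,Q\rangle=\E\langle\Delta+m,Q\pm w\rangle\mp\langle m,w\rangle-\langle m,\E Q\rangle.
\]
As $Q+w\geq0$ and $Q-w\leq0$, the first term on the right is at most $\|(\Delta+m)_\pm\|_2\|Q\pm w\|_2$. Since $\E P=0$, we also have $\|\E Q\|\leq C\bu/\ell$ and
\[
\|Q\pm w\|_2\leq\big(\|P\|_2^2+\|w\|^2\big)^{1/2}+C\bu/\ell\leq\big(\sqrt{2+2K^2}+C/\ell\big)\bu.
\]
Taking the infimum over couplings, separately for each sign, yields
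\[
(1-C/\ell)\bu^2\leq\big(\sqrt{2+2K^2}+C/\ell\big)\bu\,\D_\pm\mp\langle m,w\rangle+C\bu\|m\|/\ell.
\]
The terms $\mp\langle m,w\rangle$ cancel when the two inequalities are averaged. Using $\|m\|\leq\D_++\D_-$, we get
\[
(1-C/\ell)\bu\leq\Big(\sqrt{(1+K^2)/2}+C/\ell\Big)(\D_++\D_-).
\]
As $K^2\leq C\ell$, this gives $\bu^2+\|m\|^2\leq(K^2/2+C)(\D_++\D_-)^2$ for $r\geq r_0$, which is \eqref{eq:goal}.
\end{proof}

\subsection{Proof of part 1 of \texorpdfstring{\cref{thm:gaussian}}{Theorem 2} with regularization}\label{proof:entropic}

Fix $\lambda>0$. We keep the notation $m,T,\bu,\D_\pm$, and put $\mathsf S=\OT_{h,\lambda}(\mu,\nu)+\OT_{h,\lambda}(\nu,\mu)$.

\begin{lemma}\label{lem:minors}
Let $X$ be Gaussian in $\R^d$ with covariance $\Sigma\succ0$, let $Y$ be an integrable random vector in $\R^d$, and set $\delta_i=\E|X_i-Y_i|$. Then
\[
\log\det(\Id+\Sigma/\lambda)\leq2\MI(X;Y)+\frac{2e}{\pi\lambda}\sum_{i=1}^d\delta_i^2.
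\]
\end{lemma}

\begin{proof}
We may assume that $\MI(X;Y)<\infty$. Write $\mathsf H$ for differential entropy, and let $X_J$ and $\Sigma_J$ be the subvector and principal submatrix indexed by a nonempty $J\subset\{1,\dots,d\}$. By (F5),
\[
\MI(X;Y)\geq\mathsf H(X_J)-\mathsf H(X_J-Y_J\mid Y)\geq\frac12\log\big((2\pi e)^{|J|}\det\Sigma_J\big)-\sum_{i\in J}\log(2e\delta_i).
\]
Equivalently, $\det\Sigma_J\leq e^{2\MI(X;Y)}\prod_{i\in J}(2e\delta_i^2/\pi)$. This also holds for $J=\emptyset$, with the empty determinant equal to one. Summing over $J$ gives
\[
\det(\Id+\Sigma/\lambda)=\sum_J\lambda^{-|J|}\det\Sigma_J\leq e^{2\MI(X;Y)}\prod_{i=1}^d\Big(1+\frac{2e\delta_i^2}{\pi\lambda}\Big).
\]
Take logarithms and use $\log(1+x)\leq x$.
\end{proof}

The cost $\OT_{\bar h,\lambda}$ between Gaussians has a closed form \citep{janati2020}. We only need the following upper bound, which we derive directly.

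\begin{lemma}\label{lem:entropic}
We have $\OT_{\bar h,\lambda}(\mu,\nu)\leq\W_2^2(\mu,\nu)+28\,\mathsf S$.
\end{lemma}

\begin{proof}
Let $\Gamma=T^{1/2}\Sigma_0T^{1/2}$, with eigenvalues $\gamma_j$, and let $\xi\sim N(0,\Gamma)$. Let $\zeta=\xi+\sqrt\lambda Z$ with an independent $Z\sim N(0,\Id)$, and let $\xi'$ be a conditionally independent copy of $\xi$ given $\zeta$. Then $(m_0+T^{-1/2}\xi,\,m_1+T^{1/2}\xi')$ is a coupling of $(\mu,\nu)$. Its mutual information is at most $\MI(\xi;\zeta)=\frac12\log\det(\Id+\Gamma/\lambda)$. Since $\bu^2=\tr(\Sigma_0+\Sigma_1-2\Gamma)$, its quadratic cost exceeds $\W_2^2(\mu,\nu)$ by
\[
2\big(\tr\Gamma-\E\langle\xi,\xi'\rangle\big)=2\sum_j\frac{\lambda\gamma_j}{\lambda+\gamma_j}\leq2\lambda\log\det(\Id+\Gamma/\lambda).
\]
Consider the $d\times2d$ matrices $M_0=(\sqrt\lambda\,\Id,\ \Sigma_0^{1/2})$ and $M_1=(\sqrt\lambda\,\Id,\ T\Sigma_0^{1/2})$. They satisfy $M_jM_j^\top=\lambda\Id+\Sigma_j$ and $\det(M_0M_1^\top)=\det(\lambda\Id+\Gamma)$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\det(\lambda\Id+\Gamma)^2\leq\det(\lambda\Id+\Sigma_0)\det(\lambda\Id+\Sigma_1)$. Hence
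\begin{equation}\label{eq:logdet}
\OT_{\bar h,\lambda}(\mu,\nu)\leq\W_2^2(\mu,\nu)+\frac52\max_{j=0,1}\lambda\log\det(\Id+\Sigma_j/\lambda).
\end{equation}

Now let $(X,Y)$ be the optimal coupling for $\OT_{h,\lambda}(\mu,\nu)$, so that $\lambda\MI(X;Y)\leq\mathsf S$. We have $\delta_i=\E|Y_i-X_i|=2\E(Y_i-X_i)_+-m_i$. Therefore
\[
\|\delta\|\leq2\|(Y-X)_+\|_2+\|m_-\|\leq2\,\OT_{h,\lambda}(\mu,\nu)^{1/2}+\OT_{h,\lambda}(\nu,\mu)^{1/2}\leq\sqrt{5\mathsf S}.
\]
By \cref{lem:minors}, applied to $(X,Y)$ and to $(Y,X)$, the maximum in \eqref{eq:logdet} is at most $(2+10e/\pi)\mathsf S\leq11\mathsf S$.
\end{proof}

Regularization can only increase the one-sided costs. Thus \eqref{eq:goal} and \cref{lem:entropic} give, for every $\lambda\geq0$,
\[
\OT_{\bar h,\lambda}(\mu,\nu)\leq(\ell+4\log\ell+C)\big(\OT_{h,\lambda}(\mu,\nu)^{1/2}+\OT_{h,\lambda}(\nu,\mu)^{1/2}\big)^2.
\]
This is part 1 of \cref{thm:gaussian}. \qed

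\subsection{Proof of part 2 of \texorpdfstring{\cref{thm:gaussian}}{Theorem 2}}\label{proof:upper}

Let $r$ be large, and set
\[
\ell=\log r,\qquad k=\lceil\ell^3\rceil,\qquad n=\lfloor r/(2k^4)\rfloor,\qquad N=nk,\qquad L=k^3n.
\]
The first lemma represents a Gaussian vector, up to a small error, by nonnegative coefficients with a small mean.

\begin{lemma}\label{lem:frame}
There are a matrix $U\in\R^{N\times k}$ with $U^\top U=\Id_k$ and a Borel map $\alpha:\R^k\to\R_+^N$ such that, for $g\sim N(0,\Id_k)$,
\[
\sup_x\|\alpha(x)\|^2\leq k^2n,\qquad\|\E\alpha(g)\|^2\leq\frac k{2\ell-C\log\ell}\leq k,\qquad\E\|U^\top\alpha(g)-g\|^2\leq3.
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the first coordinate of a uniform point on the unit sphere of $\R^k$. Put $q=k/n<1/2$, define $\tau\in(0,1)$ by $\mathbb P(\eta\geq\tau)=q$, and let $\bar\tau=\E[\eta\mid\eta\geq\tau]\geq\tau$. Write $\mathsf v_j$ for the volume of the unit ball of $\R^j$. The area of the cap $\{\eta\geq\tau\}$ is at least that of its base, which is $\mathsf v_{k-1}(1-\tau^2)^{(k-1)/2}$. The sphere has area $k\mathsf v_k\leq2k\mathsf v_{k-1}$. Thus $(1-\tau^2)^{k/2}\leq2k^2/n$. Using $1-e^{-y}\geq y-y^2/2$, we get
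\begin{equation}\label{eq:tau}
k\bar\tau^2\geq2\log\frac n{2k^2}-\frac{2\ell^2}k\geq2\ell-C\log\ell\geq1.
\end{equation}

Let $\omega_1,\dots,\omega_N$ list the vectors of $n$ independent Haar-distributed orthonormal bases of $\R^k$. Let $U$ have rows $\omega_j^\top/\sqrt n$, so that $U^\top U=\Id_k$. Define
\[
\tilde\alpha_j(x)=c\|x\|\mathbbm 1_{\{\langle\omega_j,x\rangle\geq\tau\|x\|\}},\qquad c=\frac1{\sqrt n\,kq\bar\tau}.
\]
For fixed $x$, the vector $U^\top\tilde\alpha(x)$ has mean $cNq\bar\tau x/\sqrt n=x$ over the choice of bases. It is a sum of $n$ independent terms, one for each basis. By orthonormality, each term has second moment $c^2\|x\|^2kq/n$. The mean of $\|U^\top\tilde\alpha(x)-x\|^2$ is therefore at most $c^2kq\|x\|^2=\|x\|^2/(k\bar\tau)^2$. Integrating in $x$ and using \eqref{eq:tau}, we can fix bases for which $\E\|U^\top\tilde\alpha(g)-g\|^2\leq1$.

For any fixed bases, the independence of $\|g\|$ and $g/\|g\|$ gives $\E\tilde\alpha_j(g)\leq cq\sqrt k$ and $\E\tilde\alpha_j(g)^2=c^2qk$. Hence
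\[
\|\E\tilde\alpha(g)\|^2\leq\frac1{\bar\tau^2},\qquad\E\|\tilde\alpha(g)\|^2=\frac n{k\bar\tau^2}\leq n.
\]
Let $\alpha=\tilde\alpha$ where $\|\tilde\alpha\|^2\leq k^2n$, and $\alpha=0$ elsewhere. The first claim holds by construction. The second follows from \eqref{eq:tau}, because $0\leq\alpha\leq\tilde\alpha$. By Markov's inequality, $\alpha(g)\neq\tilde\alpha(g)$ with probability at most $k^{-2}$. This event adds at most $(\E\|g\|^4)^{1/2}/k\leq\sqrt3$ to the squared error, which gives the third claim.
\end{proof}

The second lemma shows that a large Gaussian noise absorbs a centered perturbation, together with its dependence on another variable. The first step of the proof is the usual $\chi^2$ argument for smoothed Wasserstein distances (cf.\ \citealp{chen2022}).

\begin{lemma}\label{lem:absorb}
Let $\xi\sim N(0,\Id_k)$, and let $A$ be a centered random vector in a Euclidean space $E$ with $\|A\|^2\leq L$. Let $Z$ be standard Gaussian in $E$ and independent of $(\xi,A)$, and put $\zeta=\sqrt LZ+A$. Then
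\[
\W_2^2\big(\law(\xi,\zeta),\,N(0,\Id_k)\otimes N(0,L\,\Id_E)\big)\leq\frac{2\|\cov A\|_{\mathrm F}^2+\E\|A\|^2}L.
\]
\end{lemma}

\begin{proof}
Let $A'$ be an independent copy of $A$. A Gaussian integration and the bound $e^y\leq1+y+y^2$ on $[-1,1]$ give
\[
\chi^2\big(\law(\zeta)\|N(0,L\,\Id_E)\big)=\E e^{\langle A,A'\rangle/L}-1\leq\frac{\E\langle A,A'\rangle^2}{L^2}=\frac{\|\cov A\|_{\mathrm F}^2}{L^2}.
\]
By (F2), we can generate $\zeta'\sim N(0,L\,\Id_E)$ from $\zeta$ and independent randomness so that $\E\|\zeta-\zeta'\|^2\leq2\|\cov A\|_{\mathrm F}^2/L$. Next, conditionally on $\zeta$ and with separate randomness, couple $\xi$ optimally to a vector $\xi'$ whose conditional law is $N(0,\Id_k)$. Then $\xi'$ is independent of $(\zeta,\zeta')$. By (F2) and (F5),
\[
\E\|\xi-\xi'\|^2\leq2\MI(\xi;\zeta)\leq2\MI(A;\zeta)\leq\E\|A\|^2/L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 2 of \cref{thm:gaussian}]
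Since $2N\leq r\leq d$, we may write $\R^d=\R^N\times\R^N\times\R^{d-2N}$. For $\sigma=\pm1$, define isometries $U_\sigma:\R^k\to\R^d$ by $U_\sigma x=(Ux,\sigma Ux,0)/\sqrt2$. Their ranges are orthogonal. Let $E$ be the orthogonal complement of the sum of these ranges, and let $\Pi$ be the projection onto $E$. Then $\Id-\Pi$ is block diagonal with blocks $UU^\top,UU^\top,0$. Set
\[
\mu_\sigma=N\big(0,\ U_\sigma U_\sigma^\top+L\Pi+k^{-1}\Id\big).
\]
The two covariances have the same diagonal, and their condition number is $kL+1\leq r\leq\kappa$. They commute, so (F1) gives
\begin{equation}\label{eq:denominator}
\W_2(\mu_1,\mu_{-1})=\sqrt{2k}\big(\sqrt{1+1/k}-\sqrt{1/k}\big)\geq\sqrt2(\sqrt k-1).
\end{equation}

Fix $\sigma$. We construct a cheap coupling from $\mu_\sigma$ to $\mu_{-\sigma}$. Let $g\sim N(0,\Id_k)$, $Z\sim N(0,\Pi)$ and a uniform sign $s$ be independent. Put $X=U_\sigma g+\sqrt LZ$, $\xi=sg$, and
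\[
V=\begin{cases}\sqrt2\,(0,\alpha(\sigma g),0),&s=1,\\ \sqrt2\,(\alpha(g),0,0),&s=-1.\end{cases}
\]
Then $V\geq0$, $\|V\|^2\leq2k^2n$ and $\|\E V\|=\|\E\alpha(g)\|$. The vector $U_\sigma g-U_{-\sigma}\xi$ equals $\sqrt2(0,\sigma Ug,0)$ when $s=1$, and $\sqrt2(Ug,0,0)$ when $s=-1$. By \cref{lem:frame}, the remainder
\[
R=U_\sigma g-U_{-\sigma}\xi-(\Id-\Pi)V
\]
therefore satisfies $\|R\|_2\leq\sqrt6$. With $A=-\Pi(V-\E V)$ and $\zeta=\sqrt LZ+A$, we have
\begin{equation}\label{eq:move}
X-V+\Pi\,\E V=U_{-\sigma}\xi+\zeta+R.
\end{equation}

We now apply \cref{lem:absorb}. Note that $\|A\|^2\leq8k^2n\leq L$. If $V'$ is an independent copy of $V$, then $0\leq\langle V,V'\rangle\leq2k^2n$, because both vectors are nonnegative. Consequently,
\[
\|\cov A\|_{\mathrm F}^2\leq\|\E VV^\top\|_{\mathrm F}^2=\E\langle V,V'\rangle^2\leq2k^2n\|\E V\|^2\leq2L.
\]
The lemma provides $Y\sim N(0,U_{-\sigma}U_{-\sigma}^\top+L\Pi)$ with $\|Y-U_{-\sigma}\xi-\zeta\|_2\leq\sqrt5$. By \eqref{eq:move} and $V\geq0$,
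\[
Y-X\leq\Pi\,\E V-R+(Y-U_{-\sigma}\xi-\zeta),
\]
and hence $\|(Y-X)_+\|_2\leq\|\E\alpha(g)\|+5$. Adding one independent $N(0,k^{-1}\Id)$ vector to both $X$ and $Y$ produces a coupling of $(\mu_\sigma,\mu_{-\sigma})$ with the same cost. By \cref{lem:frame}, \eqref{eq:denominator} and $k\geq\ell^3$,
\[
\eps_{h,0}(\mu_\sigma,\mu_{-\sigma})\leq\frac{\big(\sqrt{k/(2\ell-C\log\ell)}+5\big)^2}{2(\sqrt k-1)^2}\leq\frac{1+C/\ell}{4\ell-C\log\ell}
\]
for both values of $\sigma$. After enlarging $C$, both ratios are strictly smaller than $1/(4\ell-C\log\ell)$. Dilations preserve $\mathcal G_{d,\kappa}$ and the equality of marginals, so \cref{lem:scaling} extends this bound to every $\lambda\geq0$.
\end{proof}

The last assertion of \cref{thm:gaussian} follows from the two parts with $r=d\wedge\kappa$.

\subsection{Proof of \texorpdfstring{\cref{thm:perturb}}{Theorem 3}}\label{proof:perturb}

We identify densities with measures. Fix a smooth probability density $\beta$ supported in the unit ball. Let $\beta_\delta=\delta^{-d}\beta(\cdot/\delta)$ for $\delta\in(0,1)$, and let $\beta^\pm$ be the translates of $\beta$ by $\pm(2,\dots,2)$. For $t>0$ so small that $t\beta\leq\gamma$, define the laws
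\[
\nu_t=\gamma+t(\beta_\delta-\beta),\qquad\nu_t^\pm=\gamma+t(\beta^\pm-\beta).
\]
Every point in the support of $\beta_\delta$ lies above the support of $\beta^-$ and below the support of $\beta^+$. Thus $\nu_t^+$ dominates $\nu_t$, and $\nu_t$ dominates $\nu_t^-$. By gluing couplings and applying (F2),
\begin{equation}\label{eq:sandwich}
\OT_{h,0}(\gamma,\nu_t)\leq\W_2^2(\gamma,\nu_t^+)\leq C_\beta t^2,\qquad\OT_{h,0}(\nu_t,\gamma)\leq\W_2^2(\gamma,\nu_t^-)\leq C_\beta t^2,
\end{equation}
where $C_\beta$ does not depend on $\delta$.

Write $W_t=\W_2(\gamma,\nu_t)$. For fixed $\delta$, (F2) gives $W_t=O(t)$. Let $f$ be smooth and supported in the unit ball, with $\int\|\nabla f\|^2dx\leq1$. The density of $\gamma$ is at most one, so a Taylor expansion along the $\W_2$-optimal coupling gives
\[
t\int f\,d(\beta_\delta-\beta)=\int f\,d(\nu_t-\gamma)\leq W_t+C_fW_t^2.
\]
Hence $\liminf_{t\downarrow0}W_t/t\geq\int f\,d(\beta_\delta-\beta)$. By the Poincar\'e inequality, $\int f\,d\beta$ is bounded uniformly over such $f$. On the other hand, $f(0)$ can be arbitrarily large when $d\geq2$. To see this, note that $x\mapsto\big(M^{-1}\log(1/(2\|x\|))\big)_+\wedge1$ has Dirichlet energy $O(1/M)$ as $M\to\infty$, then mollify and normalize it. Choosing first $f$ and then $\delta$, we can therefore make $\liminf_{t\downarrow0}W_t^2/t^2$ exceed $C_\beta/\eps_0$. In view of \eqref{eq:sandwich}, the theorem holds with $\psi=(\beta_\delta-\beta)/\gamma$. \qed

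\section{Standard Facts}\label{app:facts}

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Gaussian transport} \citep{olkin1982}. For $\Sigma_0,\Sigma_1\succ0$ there is a unique symmetric $T\succ0$ with $T\Sigma_0T=\Sigma_1$, and
\[
\W_2^2\big(N(m_0,\Sigma_0),N(m_1,\Sigma_1)\big)=\|m_1-m_0\|^2+\tr\big((T-\Id)^2\Sigma_0\big).
\]
If the covariances commute, the trace equals $\|\Sigma_0^{1/2}-\Sigma_1^{1/2}\|_{\mathrm F}^2$.

\item \emph{Talagrand's inequality} \citep{talagrand1996}. If $\gamma_L=N(0,L\,\Id)$, then every law $\rho$ satisfies $\W_2^2(\rho,\gamma_L)\leq2L\,\KL(\rho\|\gamma_L)\leq2L\,\chi^2(\rho\|\gamma_L)$.

\item \emph{Area formula} (Section 5.5 in \citealp{ambrosio2005}). Let $\Omega\subset\R^d$ be a Borel set of full measure, and let $F:\Omega\to\R^d$ be injective and differentiable relative to $\Omega$ at each of its points. Then $\int_\Omega(\phi\circ F)|\det\nabla F|=\int_{F(\Omega)}\phi$ for every Borel $\phi\geq0$.

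\item \emph{Gaussian tails and moments}. For $g\sim N(0,1)$ and $K\geq0$, both $\mathbb P(|g|>K)$ and $\E(|g|-K)_+^2$ are at most $e^{-K^2/2}$. A centered Gaussian vector $G$ satisfies $\E\|G\|^4\leq3(\E\|G\|^2)^2$.

\item \emph{Information inequalities} \citep{cover2006}. Mutual information satisfies the data processing inequality. Differential entropy is subadditive and does not increase under conditioning. A real random variable with absolute first moment $\delta$ has differential entropy at most $\log(2e\delta)$. If $Z$ is standard Gaussian and independent of $A$, then $\MI(A;A+\sqrt LZ)\leq\E\|A\|^2/(2L)$.
\end{enumerate}

\end{document}
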